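# Simulation of the Ising model with frustrated edges dominated by the field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huber and Law gave a polynomial time sampler for the ferromagnetic Ising model with a unidirectional field by reducing it to matchings. Here both hypotheses are relaxed. Call an edge frustrated if its interaction is violated when every spin follows the sign of its own field. If the absolute field at each node is at least twice the total strength of the frustrated edges at that node, then the Ising distribution can be approximately sampled in polynomial time. The degrees and the other interactions are unrestricted, and the fields may be arbitrarily small. For ferromagnets with fields of both signs, a factor of 1.448 in place of 2 suffices, by a reduction to matchings. Unless NP = RP, the factor in the general result cannot be lowered to 1.199.

## 1 Introduction

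Approximate sampling from the Ising model is NP-hard when the interactions have arbitrary signs [17]. It is as hard as #BIS, the problem of counting independent sets in bipartite graphs, when the interactions are ferromagnetic but the fields have arbitrary signs [13]. The classical tractable case, written FUIS, excludes both features: all interactions and all fields are nonnegative. This paper shows that both features can be allowed, provided that the field at each node outweighs the edges opposing it.

Write $n=\#V$ and $m=\#E$. Components can be sampled separately, so input graphs are taken to be connected with $n\ge2$. Arithmetic on real numbers has unit cost.

**Name.** DOMIS($c$) (Ising model dominated by the field, with factor $c\ge1$.)

**Instance.** A graph $G=(V,E)$, interactions $J:E\to\mathbb R$, fields $B:V\to\mathbb R$, and signs $s:V\to\{-1,1\}$. An edge $e=\{i,j\}$ is *frustrated* if $J(e)s(i)s(j)<0$, and $K(i)$ is the sum of $|J(e)|$ over the frustrated edges at $i$. Every node must satisfy
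$$s(i)B(i)\ge cK(i).$$

**Distribution.** On $\{-1,1\}^V$,
$$\pi(\sigma)=\exp\Big(\sum_{e=\{i,j\}}J(e)\sigma_i\sigma_j+\sum_i B(i)\sigma_i\Big)\Big/Z.$$

An instance of FUIS has $s\equiv1$ and $K\equiv0$, so it belongs to DOMIS($c$) for every $c$.

**Earlier work** Jerrum and Sinclair [17] and Randall and Wilson [22] showed that FUIS is tractable. Huber and Law [16] reduced its high temperature expansion HTEIS to the weighted matchings distribution MATCH. With $\mu(i)=\tanh B(i)$, their main theorem samples within total variation distance $\epsilon$ in time
$$O\big(m^2\max_i[(\deg(i)-2)/\mu(i)]^4\,(m+\ln\epsilon^{-1})\big). \tag{1.1}$$
Linear time reductions convert between FUIS and HTEIS [15]. Later work analyzed the Swendsen–Wang chain in a field [9, 3]. It also reached near-linear time for a fixed positive field [4], and $\tilde O(m+n^2)$ time at zero field and fixed temperature [11]. None of these results allows a frustrated edge.

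The results that do allow such edges restrict the model in other ways. High temperature conditions [5, 7] limit the ferromagnetic interactions too. Tree uniqueness results for antiferromagnets [25, 20] have no ferromagnetic edges. Algorithms for ferromagnetic two-spin systems [14, 10] allow certain degree-dependent fields of both signs, but no antiferromagnetic edges.

Closest to this paper is the method of nonnegative Fourier coefficients [1]. It absorbs an antiferromagnetic edge of strength $a$ by spending a field $p$ at each end, where $\tanh^2p\ge\tanh a$. For weak edges this costs about $\sqrt a$, whereas the cost here is $2a$. To our knowledge, no polynomial time sampler was known for DOMIS($c$) for any fixed $c$.

The main result is the following.

**Theorem 1.1.** *Let $c\ge2$. For an instance of DOMIS($c$), set*
$$\mu=\tanh\max\Big\{\frac1n,\ \min_i\big(|B(i)|-K(i)\big)\Big\},\qquad R=\sum_{k=0}^{n-1}(c-1)^{-2k}.$$
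*There is an algorithm that samples within total variation distance $\epsilon$ of $\pi$ in expected time*
$$O\big(R\,m^2\mu^{-2}(n+\ln\epsilon^{-1})\big).$$
*In particular, the expected time is $O(m^2n^3(n+\ln\epsilon^{-1}))$ on every instance of DOMIS(2).*

For FUIS one can take $c=3$, so that $R\le4/3$. The fourth power in (1.1) then becomes $\mu^{-2}$, with no dependence on the degrees. On that special case the algorithms of [4, 11] are faster in their ranges. The advance here is the larger class of models.

The algorithm of Theorem 1.1 works directly with spins. For ferromagnets, the route through matchings also extends, and it gives a better constant. Let $\gamma=\max_{h\ge0}h/\cosh^2h=0.4477\ldots$

**Theorem 1.2.** *Fix $c>1+\gamma$. Consider instances of DOMIS($c$) with $J\ge0$, and put $W=2+\sum_iK(i)$. Sampling within distance $\epsilon$ reduces to $O(\ln(W/\epsilon))$ approximate draws from FUIS on induced subgraphs of $G$, and hence by [15, 16] to approximate draws from MATCH. The total time is polynomial in $m$ and $\ln(W/\epsilon)$.*

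A condition linear in $K(i)$ is the right kind. Let $c_*=1.1996\ldots$ be the positive solution of $c_*\tanh c_*=1$.

**Theorem 1.3.** *Fix $1\le c<c_*$. Unless NP = RP, DOMIS($c$) has no approximate sampler running in time polynomial in the input size and $1/\epsilon$. Such a sampler for the instances with $J\ge0$ would give a fully polynomial randomized approximation scheme (FPRAS) for #BIS.*

The exact threshold is not determined here. These results leave it in $[c_*,2]$ in general, and in $[c_*,1+\gamma]$ for ferromagnets.

Section 2 describes the Markov chain. Section 3 reduces a covariance in one model to covariances in smaller models. Section 4 uses these reductions to prove Theorem 1.1, and Section 5 proves Theorem 1.2. Section 6 treats partition functions and proves Theorem 1.3.

## 2 Approximately sampling DOMIS with a Markov chain

Replacing $\sigma_i$ by $s(i)\sigma_i$ makes $s\equiv1$, and this is assumed from now on. The frustrated edges are then the *negative* edges, those with $J(e)<0$. Edges with $J(e)>0$ are *positive*.

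A *model* $H$ is a multigraph with nonzero interactions and with fields. Loops are always discarded. Write $\pi_H$ for its distribution, $\mathbb E_H$ for expectation, and $M_x^H=\mathbb E_H\sigma_x$. For $b\ge0$, let $\mathcal C(c,b)$ be the class of models in which every node satisfies
$$B(i)\ge cK(i)\quad\text{and}\quad B(i)-K(i)\ge b.$$

**Bonds on the positive edges** Apply the Edwards–Sokal construction [6] to the positive edges only. Given $\sigma$, declare each positive edge whose ends agree to be *open*, independently, with probability $1-e^{-2J(e)}$. Let $\omega$ be the set of open edges.

Given $\omega$, the spins follow the model $H/\omega$, in which the open edges are contracted and the other positive edges are deleted. Contraction adds the fields of the merged nodes, and the new value of $K$ is at most the sum of the old values. So $H/\omega$ is in $\mathcal C(c,b)$ whenever $H$ is, and it has only negative edges.

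For a function $f$ of the spins, define
$$\mathcal E_H(f)=\mathbb E_H\operatorname{Var}(f\mid\omega)=\min_{\varphi}\mathbb E_H\big(f(\sigma)-\varphi(\omega)\big)^2. \tag{2.1}$$

**The chain** One step from $\sigma$ first draws $\omega$. It then makes $k$ heat bath updates in $H/\omega$ at independent uniformly chosen nodes, where $k$ is the number of nodes of $H/\omega$. Call this kernel $P$. It is a variant of the Swendsen–Wang chain [24], and a step takes expected time $O(m)$.

**Lemma 2.1.** *For $H\in\mathcal C(2,0)$, the kernel $P$ is reversible with respect to $\pi_H$ and positive semidefinite, and*
$$\langle f,(I-P)f\rangle_{\pi_H}\ge\mathcal E_H(f)/3.$$

*Proof.* Let $Q_\omega$ be one random heat bath update in $H/\omega$. It is an average of orthogonal projections, so it is self-adjoint and positive semidefinite. The same then holds for $P$, because
$$\langle f,Pg\rangle_{\pi_H}=\mathbb E_\omega\langle f,Q_\omega^kg\rangle_{\pi_{H/\omega}}.$$

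The gap of $Q_\omega$ is bounded by Dobrushin's argument [5]. In $H/\omega$, the local field at $i$ is always at least $B(i)-K(i)\ge K(i)$. Let $a_{ij}$ be the total strength of the edges between $i$ and $j$. Changing the spin at $j$ changes the update probability at $i$ by at most $a_{ij}/\cosh^2K(i)$. The sum of these bounds over $j$ is at most $K(i)/(1+K(i)^2)\le1/2$.

Couple two copies by updating the same node optimally. The largest probability of disagreement at a node then contracts by a factor $1-1/(2k)$ in each update. Hence every nontrivial eigenvalue of $Q_\omega$ is at most $1-1/(2k)$. So $Q_\omega^k$ has spectral gap at least $1-e^{-1/2}>1/3$. Averaging over $\omega$ finishes the proof. $\square$

It remains to bound the variance of $f$ by a multiple of $\mathcal E_H(f)$.

## 3 Reducing DOMIS to smaller instances

**Lemma 3.1.** *For $c\ge1$, the class $\mathcal C(c,b)$ is closed under the following operations.*

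1. *Deleting or contracting a positive edge.*
2. *Conditioning on $\sigma_x=1$ and removing $x$.*
3. *Removing a node $x$ that has no positive edges, and adding $t|J(e)|$ to $B(j)$ for each edge $e=\{x,j\}$, where $t\in[-1,1]$.*

*Proof.* Deletion changes neither $B$ nor $K$, and contraction was treated above. In the other two operations, a removed positive edge raises the field at its remaining end. A removed negative edge of strength $a$ lowers $K$ there by $a$, and lowers $B$ by at most $a$. So neither $B-cK$ nor $B-K$ decreases. $\square$

Griffiths' inequalities fail in general when there are negative edges, but two special cases survive. The second is proved by Ginibre's duplication of variables [12].

**Lemma 3.2.** *If $H\in\mathcal C(1,b)$, then for all nodes $x,y$,*
$$M_x^H\ge\tanh b,\qquad M_y^H\ge\mathbb E_H[\sigma_x\sigma_y]\,M_x^H.$$

*Proof.* Condition on $\omega$ and on the spins of all nodes of $H/\omega$ except the one containing $x$. The local field at that node is at least $b$. This gives the first inequality.

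For the second, let $\sigma,\sigma'$ be independent draws, and let $T=\{i:\sigma_i\ne\sigma_i'\}$. Then
$$M_y^H-\mathbb E_H[\sigma_x\sigma_y]M_x^H=\mathbb E[\sigma_y(1-\sigma_x\sigma_x')]=2\,\mathbb E[\sigma_y\mathbf 1(x\in T)].$$
Given $T$, the restrictions of $\sigma$ to $T$ and to its complement are independent. The first is an Ising model with no field. The second is the induced model with all interactions and fields doubled, which lies in $\mathcal C(1,0)$. In either case $\mathbb E[\sigma_y\mid T]\ge0$. $\square$

For the rest of this section let $H\in\mathcal C(c,b)$ with $c\ge2$ and $b>0$, and put $\theta=1/(c-1)$. The quantity to be reduced is
$$D_x^Hf=\frac{\operatorname{Cov}_H(f,\sigma_x)}{M_x^H}.$$
If the weight of every configuration is multiplied by $1+\delta f$, then $D_x^Hf$ is the derivative of $\ln M_x^H$ at $\delta=0$.

**Reduction along a positive edge** Let $e=\{x,y\}$ be positive. Let $H_0$ and $H_1$ be obtained by deleting and by contracting $e$. A function on $H$ is restricted to $\{\sigma_x=\sigma_y\}$ when it is used on $H_1$. Put $\lambda=\tanh J(e)$ and $r=\mathbb E_{H_0}[\sigma_x\sigma_y]$.

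The factor of $e$ is proportional to
$$1+\lambda\sigma_x\sigma_y=(1-\lambda)+2\lambda\mathbf 1(\sigma_x=\sigma_y).$$
So $e$ is open with probability $p=\lambda(1+r)/(1+\lambda r)\in(0,1)$. Conditioning on the state of $e$ gives
$$\pi_H=(1-p)\pi_{H_0}+p\pi_{H_1},\qquad\mathcal E_H(f)=(1-p)\mathcal E_{H_0}(f)+p\mathcal E_{H_1}(f). \tag{3.1}$$
Positive edges that become loops in $H_1$ have states independent of the spins, so discarding them does not affect this identity.

**Lemma 3.3.** *There are $\alpha,\beta\ge0$ with $\alpha+\beta=1-p$, and $\kappa\in[0,1]$, such that for every $f$,*
$$D_x^Hf=\alpha D_x^{H_0}f+\beta D_y^{H_0}f+pD_x^{H_1}f, \tag{3.2}$$
$$\mathbb E_{H_1}f-\mathbb E_{H_0}f=\kappa D_x^{H_0}f+(1-\kappa)D_y^{H_0}f-D_x^{H_1}f. \tag{3.3}$$

*Proof.* Write $u=M_x^{H_0}$, $v=M_y^{H_0}$, $w=M_x^{H_1}$ and $M=M_x^H$. All four are positive by Lemmas 3.1 and 3.2. Since $\sigma_x\mathbf 1(\sigma_x=\sigma_y)=(\sigma_x+\sigma_y)/2$,
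$$1+r=\frac{u+v}{w},\qquad M=\frac{u+\lambda v}{1+\lambda r}.$$
These two identities remain true when all weights are multiplied by $1+\delta f$. Take their logarithmic derivatives at $\delta=0$.

The quantity $1+r$ is twice the $H_0$-probability of $\{\sigma_x=\sigma_y\}$. Its logarithmic derivative is therefore $\mathbb E_{H_1}f-\mathbb E_{H_0}f$. This gives (3.3) with $\kappa=u/(u+v)$.

The second identity gives
$$D_x^Hf=\frac{uD_x^{H_0}f+\lambda vD_y^{H_0}f}{u+\lambda v}-p\,(\mathbb E_{H_1}f-\mathbb E_{H_0}f).$$
Substitute (3.3), and use $p/(u+v)=\lambda M/(w(u+\lambda v))$. The result is (3.2) with
$$\alpha=\frac{u}{u+\lambda v}\Big(1-\frac{\lambda M}{w}\Big),\qquad\beta=\frac{\lambda v}{u+\lambda v}\Big(1-\frac Mw\Big).$$
These sum to $1-p$.

Lemma 3.2 applied to $H_0$ gives $v\ge ru$, which is equivalent to $w\ge u$. By (3.1), $M=(1-p)u+pw\le w$. Hence $\alpha,\beta\ge0$. $\square$

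The point of (3.2) is that it is a convex combination, and that it gives $H_0$ and $H_1$ exactly their probabilities in (3.1). A positive edge therefore costs nothing, however strong it is.

**Reduction at a node with no positive edges** Suppose that all edges at $x$ are negative. Write $B=B(x)$ and $K=K(x)$, and let $j(e)$ be the other end of an edge $e$ at $x$. Put
$$S(\sigma)=\sum_{e\ni x}|J(e)|\sigma_{j(e)}\in[-K,K].$$

For $t\in[-1,1]$, let $H^t$ be the model given by operation 3 of Lemma 3.1. Its weights have the form $e^{tS(\sigma)}w_0(\sigma)$. Let $Z_t$ be its partition function and $\pi_t$ its distribution. Conditioning $H$ on $\sigma_x=1$ gives $\pi_{-1}$, and conditioning on $\sigma_x=-1$ gives $\pi_1$. Interpolating between the two is a continuous form of Weitz's recursion [25].

Let $\bar\pi$ be the marginal of $\pi_H$ on the nodes other than $x$.

**Lemma 3.4.** *There are continuous functions $\rho_e\ge0$ on $[-1,1]$, with sum $\rho=\sum_{e\ni x}\rho_e$, such that every function $g$ of the spins other than $\sigma_x$ satisfies*
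$$D_x^Hg=-\int_{-1}^1\sum_{e\ni x}\rho_e(t)\,D_{j(e)}^{H^t}g\;dt. \tag{3.4}$$
*Moreover, for every configuration $\sigma$ of those spins,*
$$\int_{-1}^1\rho(t)\pi_t(\sigma)\,dt\le\theta\,\bar\pi(\sigma). \tag{3.5}$$
*In particular, $\int\rho\le\theta$.*

*Proof.* The events $\sigma_x=1$ and $\sigma_x=-1$ have total weights $a_+=e^BZ_{-1}$ and $a_-=e^{-B}Z_1$. With $M=M_x^H>0$, put
$$q=\frac{1-M^2}{2M}=\frac{2a_+a_-}{a_+^2-a_-^2}.$$
Then
$$D_x^Hg=q\,(\mathbb E_{\pi_{-1}}g-\mathbb E_{\pi_1}g)=-q\int_{-1}^1\operatorname{Cov}_{\pi_t}(g,S)\,dt.$$
This is (3.4) with $\rho_e(t)=q|J(e)|M_{j(e)}^{H^t}$, which is nonnegative by Lemmas 3.1 and 3.2.

Now $\rho(t)=qZ_t'/Z_t$ and $\bar\pi=2\cosh(B-S)\,w_0/(a_++a_-)$. So the integral in (3.5), divided by $\bar\pi(\sigma)$, equals
$$\frac{Z_{-1}Z_1}{(e^BZ_{-1}-e^{-B}Z_1)\cosh(B-S)}\int_{-1}^1e^{tS}\frac{Z_t'}{Z_t^2}\,dt. \tag{3.6}$$
Since $0\le Z_t'/Z_t\le K$, we have $Z_1\le e^{K(1-t)}Z_t$. This gives the two bounds
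$$e^BZ_{-1}-e^{-B}Z_1\ge2e^K\sinh(B-K)\,Z_{-1},\qquad\frac{Z_1Z_t'}{Z_t^2}\le Ke^{K(1-t)}.$$
Hence (3.6) is at most
$$\frac{K}{\sinh(B-K)}\cdot\frac{\frac12\int_{-1}^1e^{-t(K-S)}\,dt}{\cosh(B-S)}.$$
Because $0\le K-S\le B-S$, the second factor is at most $\cosh(K-S)/\cosh(B-S)\le1$. The first is at most $K/(B-K)\le\theta$. This proves (3.5), and summing over $\sigma$ gives the last claim. $\square$

## 4 From the reductions to rapid mixing

Keep $c\ge2$, $b>0$ and $\theta=1/(c-1)$. Put $\mu=\tanh b$, and define
$$A_0=0,\qquad A_k=\mu^{-2}+\theta^2A_{k-1}.$$
This sequence is nondecreasing, and $A_n=R\mu^{-2}$.

**Lemma 4.1.** *If $H\in\mathcal C(c,b)$ has at most $k$ nodes, then for every node $x$ and function $f$,*
$$(D_x^Hf)^2\le A_k\,\mathcal E_H(f).$$

*Proof.* Use induction on the number of nodes plus the number of positive edges. Every smaller model below is in $\mathcal C(c,b)$ by Lemma 3.1.

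Suppose first that $x$ has a positive edge. By (3.2), Jensen's inequality, the induction hypothesis and (3.1),
$$(D_x^Hf)^2\le A_k\big[(1-p)\mathcal E_{H_0}(f)+p\mathcal E_{H_1}(f)\big]=A_k\mathcal E_H(f).$$

Now suppose that $x$ has no positive edge. Let $g$ be the conditional expectation of $f$ given all spins except $\sigma_x$. Given those spins, $\omega$ is independent of $\sigma_x$. So $\varphi(\omega)=\mathbb E_H[f\mid\omega]$ also equals $\mathbb E_H[g\mid\omega]$, and
$$\mathcal E_H(f)=\mathcal E'+\mathcal E'',\qquad\mathcal E'=\mathbb E_H(f-g)^2,\quad\mathcal E''=\mathbb E_H(g-\varphi(\omega))^2.$$
Since $M_x^H\ge\mu$, the Cauchy–Schwarz inequality gives
$$|D_x^H(f-g)|\le\mu^{-1}\sqrt{\mathcal E'}. \tag{4.1}$$

The models $H$ and $H^t$ have the same positive edges, so they use the same rule to draw $\omega$ from the spins. By (2.1), $\mathcal E_{H^t}(g)\le\mathbb E_{H^t}(g-\varphi(\omega))^2$. Then (3.5) implies
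$$\int_{-1}^1\rho(t)\,\mathcal E_{H^t}(g)\,dt\le\theta\,\mathcal E''.$$
Each $H^t$ has at most $k-1$ nodes. By (3.4), Cauchy–Schwarz and the induction hypothesis,
$$(D_x^Hg)^2\le\Big(\int\rho\Big)A_{k-1}\int\rho(t)\,\mathcal E_{H^t}(g)\,dt\le\theta^2A_{k-1}\mathcal E''. \tag{4.2}$$
If $x$ has no edges at all, then $D_x^Hg=0$ and (4.2) holds without induction. This covers the base case.

Combining (4.1) and (4.2),
$$|D_x^Hf|\le\mu^{-1}\sqrt{\mathcal E'}+\theta\sqrt{A_{k-1}\mathcal E''}\le\sqrt{\mu^{-2}+\theta^2A_{k-1}}\;\sqrt{\mathcal E'+\mathcal E''}.$$
This is the required bound. $\square$

The next step reveals the bonds one at a time, in the manner of the martingale method of Lu and Yau [21]. For zero-field ferromagnets, a different comparison of a covariance with a Dirichlet form appears in [11].

**Lemma 4.2.** *If $H\in\mathcal C(c,b)$ has at most $n$ nodes and at most $\ell$ positive edges, then*
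$$\operatorname{Var}_H(f)\le(1+\ell A_n)\,\mathcal E_H(f).$$

*Proof.* Use induction on $\ell$. If there are no positive edges, then $\operatorname{Var}_H(f)=\mathcal E_H(f)$. Otherwise pick a positive edge. By (3.1),
$$\operatorname{Var}_H(f)=(1-p)\operatorname{Var}_{H_0}(f)+p\operatorname{Var}_{H_1}(f)+p(1-p)(\mathbb E_{H_1}f-\mathbb E_{H_0}f)^2.$$
The first two terms total at most $(1+(\ell-1)A_n)\mathcal E_H(f)$. By (3.3), Lemma 4.1 and Cauchy–Schwarz,
$$(\mathbb E_{H_1}f-\mathbb E_{H_0}f)^2\le A_n\Big(\sqrt{\mathcal E_{H_0}(f)}+\sqrt{\mathcal E_{H_1}(f)}\Big)^2\le\frac{A_n\mathcal E_H(f)}{p(1-p)}.$$
So the last term is at most $A_n\mathcal E_H(f)$. $\square$

*Proof of Theorem 1.1.* Suppose first that $b=\min_i(B(i)-K(i))\ge1/n$. By Lemmas 2.1 and 4.2, the kernel $P$ is positive semidefinite with spectral gap at least $1/(3(1+mA_n))$.

Start the chain with every spin equal to $1$. Conditioning on the spins one at a time, Lemmas 3.1 and 3.2 show that this state has probability at least $2^{-n}$. The standard spectral bound then says that after $t$ steps the total variation distance is at most
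$$2^{n/2}\exp\Big(-\frac{t}{3(1+mA_n)}\Big).$$
So $\lceil3(1+mA_n)(n+\ln\epsilon^{-1})\rceil$ steps suffice. Each takes expected time $O(m)$, and $A_n=R\mu^{-2}$.

If $\min_i(B(i)-K(i))<1/n$, raise the field and correct by rejection, as in [16]. Adding $1/n$ to every field gives a model in $\mathcal C(c,1/n)$. Draw $\sigma$ from it to accuracy $\epsilon/15$, and accept with probability
$$\exp\Big(-\frac1n\sum_i(1+\sigma_i)\Big)\ge e^{-2}.$$
Repeat until acceptance. Exact draws would give the law $\pi$. The approximate draws give an error of at most $2e^2\epsilon/15<\epsilon$, and the expected number of draws is at most $e^2$.

The last statement of the theorem follows from $R\le n$ and $\mu^{-1}=O(n)$. $\square$

## 5 Reduction to matchings for ferromagnets with fields of both signs

The following bound is a consequence of an inequality of Lebowitz type [19]. It is proved with the four copies of Ellis and Monroe [8].

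**Lemma 5.1.** *In a ferromagnetic model with fields $h_x\ge0$, every node $u$ satisfies*
$$\sum_xh_x\operatorname{Cov}(\sigma_x,\sigma_u)\le\gamma.$$

*Proof.* Let $\eta(h)=\operatorname{artanh}\mathbb E\sigma_u$. This is half the log odds of $\sigma_u=1$, so
$$\partial_x\eta=\operatorname{Cov}(\sigma_x,\sigma_u)\cosh^2\eta,\qquad2\,\partial_y\partial_z\eta=\operatorname{Cov}^+(\sigma_y,\sigma_z)-\operatorname{Cov}^-(\sigma_y,\sigma_z),$$
where the superscript gives the conditioned value of $\sigma_u$.

Take independent copies $\sigma^1,\sigma^3$ conditioned on $\sigma_u=1$, and $\sigma^2,\sigma^4$ conditioned on $\sigma_u=-1$. At each node make the orthogonal change of variables
$$\begin{aligned}2\xi^1&=\sigma^1+\sigma^2+\sigma^3+\sigma^4,&2\xi^2&=\sigma^1+\sigma^2-\sigma^3-\sigma^4,\\2\xi^3&=\sigma^1-\sigma^2+\sigma^3-\sigma^4,&2\xi^4&=-\sigma^1+\sigma^2+\sigma^3-\sigma^4.\end{aligned}$$
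The joint weight is the exponential of a polynomial in these variables with nonnegative coefficients.

At $u$ the new variables equal $(0,0,2,0)$. At any other node, the sum of a monomial in them over the sixteen spin values vanishes by symmetry, unless all four exponents have the same parity. In that case the sum is nonnegative, because
$$\xi^1\xi^2\xi^3\xi^4=(\sigma^1\sigma^2-\sigma^3\sigma^4)^2/4.$$
Expanding the exponential therefore gives
$$0\le\mathbb E[\xi^2_y\xi^4_z]=\tfrac12\big(\operatorname{Cov}^-(\sigma_y,\sigma_z)-\operatorname{Cov}^+(\sigma_y,\sigma_z)\big).$$

Thus $t\mapsto\eta(th)$ is concave for $t\ge0$, and it vanishes at $t=0$. It follows that $\sum_xh_x\partial_x\eta\le\eta$. The sum in the lemma is then at most $\eta/\cosh^2\eta\le\gamma$. $\square$

*Proof of Theorem 1.2.* Split the nodes into two sides according to their original signs $s(i)$. After the change of signs in Section 2, the edges within a side are positive and the edges between the sides are negative.

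Given the spins $\tau$ on one side, the other side is an instance of FUIS with fields $h_x(\tau)\ge(c-1)K(x)$. The algorithm resamples the two sides alternately.

On either side put $d(\sigma,\sigma')=\sum_xK(x)|\sigma_x-\sigma_x'|$. Then $\|h(\tau)-h(\tau')\|_1\le d(\tau,\tau')$. Move from $h(\tau)$ to $h(\tau')$ one coordinate at a time, using the monotone coupling of ferromagnets at each move. The fields stay at least $(c-1)K$ throughout.

When the field at $u$ changes, the expected distance grows at rate $\sum_xK(x)\operatorname{Cov}(\sigma_x,\sigma_u)$. The covariances are nonnegative, so Lemma 5.1 bounds this rate by $\zeta=\gamma/(c-1)<1$. The two updates can therefore be coupled with
$$\mathbb E\,d(\sigma,\sigma')\le\zeta\,d(\tau,\tau').$$

Couple the algorithm with a stationary copy. After $t$ updates, the expected distance on the side updated last is at most $2W\zeta^t$. The derivative of the probability of any event with respect to one field is at most $1$ in absolute value. Hence the next update can be made to agree in the two copies, except with probability $2W\zeta^t$. If it agrees, so does the following update.

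So $O(\ln(W/\epsilon))$ updates give error $\epsilon/2$. Carry out each update approximately by [15, 16], dividing the remaining error $\epsilon/2$ equally among them. $\square$

## 6 Consequences for partition functions

**Lemma 6.1.** *For $c\ge1$, an approximate sampler for DOMIS($c$) running in time polynomial in the input size and $1/\epsilon$ gives an FPRAS for $Z$. The same holds within the instances with $J\ge0$.*

*Proof.* This is the usual self-reduction [18]. Number the nodes, and let
$$p_k=\pi(\sigma_k=1\mid\sigma_1=\dots=\sigma_{k-1}=1).$$
Then $Z$ is the weight of the all-plus configuration divided by $\prod_kp_k$. By Lemma 3.1, each conditioned model is again an instance of the same kind. By Lemma 3.2, $p_k\ge1/2$. So polynomially many samples estimate every $p_k$ to relative error $\epsilon/(3n)$. $\square$

In particular, Theorem 1.1 gives an FPRAS for the partition function of DOMIS(2).

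The hardness proof uses known results on the antiferromagnet with interaction $-a<0$ on every edge and field $B>0$ at every node. Fix $\Delta\ge3$, and suppose that the map
$$F(h)=B-(\Delta-1)\operatorname{artanh}(\tanh a\,\tanh h)$$
has slope less than $-1$ at its unique fixed point. This places the model in the nonuniqueness region of the $\Delta$-regular tree. There, no FPRAS exists on $\Delta$-regular graphs unless NP = RP [23]. Approximation on bipartite graphs of maximum degree $\Delta$ is #BIS-hard [2].

*Proof of Theorem 1.3.* Put
$$L=\frac{c_*}{c-1/c_*},\qquad a=L/\Delta,\qquad B=cL.$$
On any graph of maximum degree $\Delta$, this antiferromagnet is an instance of DOMIS($c$).

As $\Delta\to\infty$, the map $F$ and its derivative converge uniformly to $h\mapsto cL-L\tanh h$ and its derivative. Since $\tanh c_*=1/c_*$, the limit has fixed point $c_*$. Its slope there is
$$-L(1-c_*^{-2})=-\frac{c_*-1/c_*}{c-1/c_*}<-1.$$
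So the slope condition holds for some fixed large $\Delta$. The condition is open, so we may slightly lower $a$ and raise $B$ to make $e^{2a}$ and $e^{2B}$ rational. The first claim now follows from [23] and Lemma 6.1.

On a bipartite graph, reversing the spins on one side turns the model into an instance of DOMIS($c$) with $J\ge0$. The second claim follows from [2] and Lemma 6.1. $\square$
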